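\documentclass[11pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\allowdisplaybreaks[4]

\def\1{{\mathbf 1}}
\def\pa{\partial}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\mathbb E}}
\def\Dc{{\mathcal D}}
\def\Gc{{\mathcal G}}
\def\Hc{{\mathcal H}}
\def\Kc{{\mathcal K}}
\def\Mc{{\mathcal M}}
\def\Nc{{\mathcal N}}
\def\Pc{{\mathcal P}}
\def\Sc{{\mathcal S}}
\def\Tc{{\mathcal T}}
\def\Wc{{\mathcal W}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\smax}{smax}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{rmk}{Remark}[section]

\title[Exact regret under partial monitoring]{Exact regret and the Wasserstein PDE limit for prediction under partial monitoring}
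\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We solve a prediction game of Bayraktar, Ekren and Zhang in which the players see the adversary's mixed action and the forecaster's gain, but not the other gains. For every horizon, number of actions and initial belief, the minimax regret equals that of a full information game with an averaged terminal cost. We deduce that the rescaled regret converges, at a rate that is uniform in the belief, and we prove that the limit is the unique viscosity solution of the PDE on Wasserstein space that had been derived heuristically. If the adversary also sees all past gains, the regret grows by a factor that tends to $\sqrt2$ for many actions and long horizons.
\end{abstract}

\maketitle

\section{Introduction}

This paper concerns a repeated game of prediction introduced by Bayraktar, Ekren and Zhang \cite{BEZ}. In each of $T$ rounds, a forecaster follows one of $K\ge2$ actions, and an adversary selects the distribution from which the gains of the actions are drawn. After the round, both players learn this distribution, the action followed and its gain. The other gains stay hidden. The forecaster's regret is nevertheless measured against the action with the largest realized total gain. The game thus borrows features from both \emph{prediction with expert advice} and \emph{bandit problems}, see e.g. \cite{CBL,ACFS}.

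Under full information, the long-time behavior of the regret is described by a PDE on $\R^K$. Drenska and Kohn \cite{DK} proved that the minimax regret is $c_K\sqrt T+o(\sqrt T)$, where $c_K$ is the value at the origin of the solution of a degenerate parabolic equation. The constant is known in closed form for $K\le5$ \cite{Cover,ABG,BEZ4,CD}, and sub- and supersolutions give bounds for all $K$ \cite{KKW}.

Under partial monitoring, the state is the conditional law $m$ of the vector of regrets. In \cite{BEZ}, the minimax regret $v_T(t,m)$ is shown to satisfy a dynamic programming principle, and a formal expansion leads to a second order equation on the Wasserstein space. Sub- and supersolutions that are linear in $m$ then place $v_T(0,\delta_0)/\sqrt T$ asymptotically between $\mathsf g_K/2$ and $\mathsf g_K\le\sqrt{2\log K}$, where $\mathsf g_K$ is the expected maximum of $K$ independent standard Gaussians. The exact growth of the regret and the well-posedness of the equation were left open. Comparison principles for classes of second order equations on the Wasserstein space have since been proved in \cite{BEZc,BEHZ,BEHZ2}, and \cite{BEHZ} applies one of them to bound the limiting regret from above. To our knowledge, neither the convergence of the rescaled regret nor a matching lower bound has been established.

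Our main result determines the value at every finite horizon. Let $f(x)=\max_ix^i$ and $f_m(z)=\int f(x+z)\,m(dx)$, and let $\Tc$ be the one-round minimax operator of the full information game. Theorem~\ref{thm:exact} states that
\begin{equation}\label{eq:intro1}
v_T(t,m)=\Tc^{T-t}f_m(0),
\end{equation}
and gives an optimal strategy of the forecaster. In particular, from a known initial state, hiding the gains does not change the minimax regret. The reason is that the adversary cannot correlate new gains with hidden past gains. The forecaster can therefore average a full information strategy over his posterior without loss.

Starting from \eqref{eq:intro1}, we answer both open questions. Let $W$ be a scalar Brownian motion, and define
\begin{equation}\label{eq:u}
u(t,m):=\sup_\sigma\E\Big[f_m\Big(\int_0^{1-t}\sigma_s\,dW_s\Big)\Big],
\end{equation}
where $\sigma$ ranges over progressively measurable processes with values in $\{0,1\}^K$. Theorem~\ref{thm:rate} shows that the rescaled value converges to $u$ at rate $T^{-1/2}$, uniformly in $(t,m)$. At the origin this gives
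\[
v_T(0,\delta_0)=c_K\sqrt T+O(\sqrt K\log K),\qquad c_K\le\sqrt{\tfrac12\log K},
\]
which closes the gap of a factor two in \cite{BEZ}. Theorem~\ref{thm:pde} shows that $u$ is the unique viscosity solution of the equation derived there, including its gradient-dependent coefficients. The same holds for the relaxed equation that \cite{BEZ} proposes for upper bounds, so the relaxation loses nothing.

Finally, we show that \eqref{eq:intro1} depends on the two players having the same information. Against an adversary who sees all past gains, the minimax regret is at most $\sqrt{T\log K}$, and this is asymptotically sharp for many actions (Theorem~\ref{thm:informed}). Thus the bound $\sqrt{2T\log K}$ of \cite{BEZ} can be improved even against this stronger opponent. We do not identify the limit of that game for fixed $K$, and we do not claim that the additive errors in Theorem~\ref{thm:rate} are optimal.

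Section 2 describes the game and proves \eqref{eq:intro1}. Section 3 establishes the scaling limit with its error bounds. Section 4 treats the PDE on the Wasserstein space, and Section 5 the adversary who observes the gains.

\subsection{Notations}
We write $[K]=\{1,\dots,K\}$, $x^i$ for the coordinates of $x\in\R^K$, $e_i$ for the basis vectors, and $\1=(1,\dots,1)$. The letter $j$ always denotes an element of $\{0,1\}^K$. We put $j^c=\1-j$ and $D_j^2\phi=j^\top D^2\phi\,j$. Elements of $\Pc([K])$ are viewed as vectors in $\R^K$, and $\hat a\in[0,1]^K$ is the mean of $a\in\Pc(\{0,1\}^K)$.

Let $\Pc_2$ be the set of probability measures on $\R^K$ with a finite second moment, and let $\Wc_1,\Wc_2$ be the Wasserstein distances. As in \cite{BEZ}, $m_{\sharp z}$ and $m^{*\lambda}$ are the images of $m$ under $x\mapsto x+z$ and $x\mapsto\lambda x$, and $g([m])=\int g\,dm$. The centered Gaussian law with covariance $S$ is $\Nc_S$, and $m*\mu$ denotes convolution. The letter $C$ stands for a universal constant, which may change from line to line.

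We denote by $\Gc$ the set of convex functions $g:\R^K\to\R$ such that
\begin{equation}\label{eq:G}
g(x+y)\le g(x)+f(y)\qquad\text{for all }x,y\in\R^K.
\end{equation}
Every $f_m$ belongs to $\Gc$. A function $g\in\Gc$ is $1$-Lipschitz, satisfies $g(x+\lambda\1)=g(x)+\lambda$, and has all its subgradients in $\Pc([K])$.

\section{Formulation of the problem}

We recall the game of \cite{BEZ}. It starts at a time $t\in\{0,\dots,T\}$ from an unobserved state $X_t$, whose law $m\in\Pc_2$ is known to both players. In round $s=t,\dots,T-1$, the forecaster selects $b_s\in\Pc([K])$ and the adversary selects $a_s\in\Pc(\{0,1\}^K)$. Conditionally on the entire past, an action $I_s\sim b_s$ and a vector of gains $J_s\sim a_s$ are drawn independently, and
\[
X_{s+1}=X_s+J_s-J_s^{I_s}\1 .
\]
The players then observe $a_s$ and the signal $Y_s=(I_s,J_s^{I_s})$. Their common history is
\[
h_s=(a_t,Y_t,\dots,a_{s-1},Y_{s-1}).
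\]
Strategies are sequences of measurable maps $a_s=\alpha_s(h_s)$ and $b_s=\beta_s(h_s)$. The regret is $\gamma_T(t,m,\alpha,\beta)=\E[f(X_T)]$, and we define
\[
v_T(t,m):=\inf_\beta\sup_\alpha\gamma_T(t,m,\alpha,\beta),\qquad
\underline v_T(t,m):=\sup_\alpha\inf_\beta\gamma_T(t,m,\alpha,\beta).
\]
The first quantity is the minimax regret studied in \cite{BEZ}. The second is the regret that the adversary can guarantee when his strategy is known in advance.

\subsection{Exact solution of the game}
For $g:\R^K\to\R$, let
\begin{equation}\label{eq:T}
\Tc g(z):=\min_{b\in\Pc([K])}\max_{j}\big\{g(z+j)-b^\top j\big\}.
\end{equation}
This operator is monotone and commutes with the addition of constants. For $g\in\Gc$, the function $\Tc^ng$ is the value of the $n$-round full information game with terminal cost $g$.

The game depends on $(t,T)$ only through $T-t$, so we take $t=0$ in the proofs. Let $Z_s=\sum_{r<s}J_r$ be the vector of total gains. For a signal $y=(i,k)$, let $a(\cdot\,|\,y)$ be the law $a$ conditioned on $\{j:j^i=k\}$. If this set is $a$-null, we put $a(\cdot\,|\,y)=a$.

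\begin{lemma}\label{lem:posterior}
Under any pair of strategies, and conditionally on $h_s$, the vectors $X_0,J_0,\dots,J_{s-1}$ are independent, with laws $m,a_0(\cdot\,|\,Y_0),\dots,a_{s-1}(\cdot\,|\,Y_{s-1})$. Moreover,
\begin{equation}\label{eq:payoff}
\gamma_T(0,m,\alpha,\beta)=\E\Big[f_m(Z_T)-\sum_{s<T}b_s^\top J_s\Big].
\end{equation}
\end{lemma}

\begin{proof}
Since $(a_s,b_s)$ is a function of $h_s$, the pair $(I_s,J_s)$ is independent of $(X_0,J_0,\dots,J_{s-1})$ given $h_s$. Conditioning further on $Y_s$ therefore leaves the law of the latter vector unchanged, and gives $J_s$ the law $a_s(\cdot\,|\,Y_s)$ independently of it. The first claim follows by induction. It implies that $X_0$ is independent of $Z_T$. Now \eqref{eq:payoff} follows from $f(X_T)=f(X_0+Z_T)-\sum_sJ_s^{I_s}$ and $\E[J_s^{I_s}]=\E[b_s^\top J_s]$.
\end{proof}

In particular, the conditional law of $Z_s$ given $h_s$ is
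\[
\nu_s:=a_0(\cdot\,|\,Y_0)*\dots*a_{s-1}(\cdot\,|\,Y_{s-1}),\qquad\nu_0:=\delta_0 .
\]
The forecaster can compute $\nu_s$ from $h_s$ without knowing $\alpha$. Put $V_s=\Tc^{T-s}f_m$. For each $z\in\{0,\dots,s\}^K$, choose a minimizer $\pi_s(z)$ in the definition of $\Tc V_{s+1}(z)$, and define
\begin{equation}\label{eq:beta}
\beta^*_s(h_s):=\int\pi_s(z)\,\nu_s(dz).
\end{equation}

\begin{thm}\label{thm:exact}
For all $K\ge2$, $0\le t\le T$ and $m\in\Pc_2$,
\[
v_T(t,m)=\Tc^{T-t}f_m(0),
\]
and the strategy \eqref{eq:beta}, shifted to start at time $t$, is optimal. In particular, $v_T(t,\delta_x)=\Tc^{T-t}f(x)$ is the full information minimax regret.
\end{thm}

\begin{proof}
Let the forecaster use $\beta^*$, and let $\alpha$ be arbitrary. By the choice of $\pi_s$,
\[
V_{s+1}(Z_{s+1})-\pi_s(Z_s)^\top J_s\le V_s(Z_s).
\]
The vectors $Z_s$ and $J_s$ are independent given $h_s$, so
\[
\E[\pi_s(Z_s)^\top J_s\,|\,h_s]=\beta_s^*(h_s)^\top\hat a_s=\E[b_s^\top J_s\,|\,h_s].
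\]
Taking expectations, summing over $s$ and using \eqref{eq:payoff}, we get $\gamma_T(0,m,\alpha,\beta^*)\le V_0(0)$.

Conversely, fix $\beta$. Let the adversary play point masses $a_s=\delta_{j_s}$, so that $Z_s=\sum_{r<s}\hat a_r$ is a function of $h_s$. He takes for $j_s$ the first maximizer, in a fixed ordering, of
\[
j\longmapsto V_{s+1}(Z_s+j)-\beta_s(h_s)^\top j .
\]
This is an admissible strategy. By \eqref{eq:T}, $V_{s+1}(Z_{s+1})-b_s^\top J_s\ge V_s(Z_s)$, and \eqref{eq:payoff} gives a regret of at least $V_0(0)$.
\end{proof}

\begin{rmk}
(i) To play \eqref{eq:beta}, the forecaster draws a fresh sample of the past gains from his posterior in every round, and acts as if it were the truth. This resembles the probability matching strategy of \cite{GPS}, which samples the future gains.

(ii) The form of the signal plays no role. The same proof applies if $Y_s$ is any publicly observed function of $(I_s,J_s)$, with $a_s(\cdot\,|\,Y_s)$ replaced by the corresponding conditional law of $J_s$.
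\end{rmk}

\section{Limit of the rescaled value function}

For $g\in\Gc$, consider the control problem and the heat operators
\[
U^g(\tau,z):=\sup_\sigma\E\Big[g\Big(z+\int_0^\tau\sigma_s\,dW_s\Big)\Big],\qquad P_h^jg(z):=\E[g(z+W_h\,j)],
\]
with $\sigma$ as in \eqref{eq:u}. We set $c_K:=U^f(1,0)$. The function $U^g$ is the viscosity solution of the equation $\pa_\tau U=\frac12\max_jD_j^2U$ of \cite{DK}, with initial value $g$. We use three classical facts about controlled diffusions with a Lipschitz terminal cost, see \cite[Chapter 3]{Krylov} and \cite[Chapters IV and V]{FS}.
\begin{itemize}
\item[(F1)] Dynamic programming: $U^g(\tau+h,\cdot)\ge P_h^jU^g(\tau,\cdot)$ for all $\tau,h\ge0$ and all $j$.
\item[(F2)] Subsolution property: if $\chi\in C^{1,2}$, $\tau_0>0$, and $U^g-\chi$ has a local maximum at $(\tau_0,z_0)$ relative to $\{\tau\le\tau_0\}$, then $\pa_\tau\chi\le\frac12\max_jD_j^2\chi$ at that point.
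\item[(F3)] Approximation by piecewise constant controls: $(\max_jP^j_{\tau/N})^Ng\to U^g(\tau,\cdot)$ pointwise as $N\to\infty$.
\end{itemize}

Let $\Mc$ be the set of laws of the vectors $\int_0^1\sigma_s\,dW_s$. Their second moments are at most $K$. By Brownian scaling,
\begin{equation}\label{eq:scaling}
U^g(\tau,z)=\sup_{\mu\in\Mc}\int g(z+\sqrt\tau\,y)\,\mu(dy).
\end{equation}
Hence the function \eqref{eq:u} satisfies
\begin{equation}\label{eq:urep}
u(t,m)=\sup_{\mu\in\Mc}\iint f(x+\sqrt{1-t}\,y)\,\mu(dy)\,m(dx),\qquad u(t,m_{\sharp z})=U^{f_m}(1-t,z).
\end{equation}
We denote by $\Kc$ the convex hull of the matrices $jj^\top$.

\begin{lemma}\label{lem:U}
Let $g\in\Gc$ and $U=U^g$.

(i) We have $U(\tau,\cdot)\in\Gc$, and $0\le U(\tau',z)-U(\tau,z)\le c_K(\sqrt{\tau'}-\sqrt\tau)$ for $\tau\le\tau'$.

(ii) For $\Gamma\in\Kc$, we have $U(\tau+h,z)\ge\int U(\tau,z+y)\,\Nc_{h\Gamma}(dy)$.

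(iii) We have $D_j^2U\le2\pa_\tau U$ in the sense of distributions. For $\tau>0$, each function $s\mapsto U(\tau,z+sj)$ is $C^{1,1}$, with second derivative in $[0,c_K/\sqrt\tau]$.

(iv) We have $(2\pi)^{-1/2}\le c_K\le\sqrt{\frac12\log K}$, and $c_K\sim\sqrt{\frac12\log K}$ as $K\to\infty$.
\end{lemma}

\begin{proof}
Convexity and \eqref{eq:G} pass to averages and suprema of translates, so $U(\tau,\cdot)\in\Gc$. Monotonicity in $\tau$ is (F1) with $j=0$. The upper bound in (i) follows from \eqref{eq:scaling} and
\[
g(z+\sqrt{\tau'}y)\le g(z+\sqrt\tau y)+(\sqrt{\tau'}-\sqrt\tau)f(y).
\]
For (ii), write $\Gamma=\sum_j\lambda_jjj^\top$ as a convex combination, and apply (F1) successively with the durations $\lambda_jh$. For (iii), use convexity, and let $h\to0$ in
\[
\frac{P_h^jU(\tau,\cdot)-U(\tau,\cdot)}h\le\frac{U(\tau+h,\cdot)-U(\tau,\cdot)}h\le\frac{c_K}{2\sqrt\tau}.
\]

Part (iv) is well known, and we recall the argument. The control $\sigma=e_1$ gives $c_K\ge\E[W_1^+]=(2\pi)^{-1/2}$. For any control, each coordinate of $\int_0^1(\sigma_s-\frac12\1)\,dW_s$ is a centered Gaussian of variance $\frac14$, by L\'evy's theorem. The Gaussian maximal inequality then gives the upper bound. Finally, (ii) with $\Gamma=2^{-K}\sum_jjj^\top=\frac14(I+\1\1^\top)$ gives $c_K\ge\mathsf g_K/2$, and $\mathsf g_K\sim\sqrt{2\log K}$.
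\end{proof}

We now compare the discrete game with $U^g$, uniformly over $g\in\Gc$. As in Krylov's method (see e.g. \cite{KrylovCLT}), one bound comes from smoothing the continuous value and the other from smoothing the discrete value. In the first bound, a shift in time of the forecaster's strategy absorbs the third order term.

\begin{proposition}\label{prop:upper}
For all $g\in\Gc$ and $n\ge0$, we have $\Tc^ng\le U^g(n,\cdot)+Cc_K$.
\end{proposition}

\begin{proof}
Assume $n\ge1$, and put $L=\sqrt n$ and $U=U^g$. Fix a smooth probability density $\rho$ supported in $(1,2)$, and let
\[
\phi(\tau,z)=\int\rho(r)\,U(\tau+Lr,z)\,dr .
\]
Then $\phi(\tau,\cdot)\in\Gc$. Lemma~\ref{lem:U}(i) gives
\begin{equation}\label{eq:ends}
g\le\phi(0,\cdot),\qquad\phi(n,\cdot)\le U(n+2L,\cdot)\le U(n,\cdot)+c_K .
\end{equation}

Fix $z$ and $j$, and set $\psi(\tau,s)=\phi(\tau,z+sj)$. This function is smooth in $\tau$ and $C^{1,1}$ in $s$. Since $\phi$ inherits (F1), we have $\psi_{ss}\le2\psi_\tau$ for every $\tau$ and almost every $s$. A derivative in $\tau$ can be moved onto $\rho$, which produces a factor $L^{-1}$. By Lemma~\ref{lem:U}(i), (iii) and $Lr\ge1$,
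\begin{equation}\label{eq:derivs}
|\psi_{\tau\tau}|+|\psi_{\tau ss}|\le\frac{Cc_K}{L\sqrt{\tau+1}},\qquad|\psi_{\tau\tau s}|\le\frac C{L^2}.
\end{equation}
The last estimate uses $0\le\pa_sU(\tau,z+sj)\le1$, which follows from \eqref{eq:G}.

Put $\epsilon_k=c_KL^{-1}(k+1)^{-1/2}+L^{-2}$. Taylor's formula and \eqref{eq:derivs} yield
\begin{align*}
\psi(k,1)&\le\psi(k,0)+\psi_s(k,0)+2\int_0^1(1-s)\,\psi_\tau(k,s)\,ds\\
&\le(\psi+\psi_\tau)(k,0)+\big(\psi_s+\tfrac13\psi_{\tau s}\big)(k,0)+C\epsilon_k\\
&\le\psi(k+1,0)+\psi_s\big(k+\tfrac13,0\big)+C\epsilon_k .
\end{align*}
Let $b$ be a subgradient of $\phi(k+\frac13,\cdot)$ at $z$. Then $b\in\Pc([K])$ does not depend on $j$, and $b^\top j=\psi_s(k+\frac13,0)$. Therefore $\Tc\phi(k,\cdot)\le\phi(k+1,\cdot)+C\epsilon_k$. We iterate this inequality and apply \eqref{eq:ends}. The result follows because $\sum_{k<n}\epsilon_k\le2c_K+1\le Cc_K$.
\end{proof}

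For the lower bound, the adversary will use only the mixed actions $a^j:=\frac12(\delta_j+\delta_{j^c})$. The associated operator is
\[
\Sc g(z):=\max_j\tfrac12\big[g(z+j)+g(z-j)\big].
\]
It preserves $\Gc$. For $g\in\Gc$ and $b\in\Pc([K])$,
\begin{equation}\label{eq:balanced}
\int\big(g(z+y)-b^\top y\big)\,a^j(dy)=\tfrac12\big[g(z+j)+g(z-j)\big].
\end{equation}
It follows that $g\le\Sc g\le\Tc g\le g+1$ on $\Gc$, and by induction $\Sc^ng\le\Tc^ng$.

\begin{proposition}\label{prop:lower}
For all $g\in\Gc$ and $n\ge0$, we have $\Sc^ng\ge U^g(n,\cdot)-Cc_K\sqrt{K\log K}$.
\end{proposition}

\begin{proof}
Assume $n\ge1$. Write $w_k=\Sc^kg$, $U=U^g$, and
\[
\Lambda=\sqrt{K\log K}\ge1,\qquad R^2=K\sqrt n/\Lambda,\qquad\theta=\exp\big(-K/(2R^2)\big).
\]

\emph{Step 1: a smooth supersolution.} Let $(N_\tau)$ be a Poisson process of rate one, and let $\zeta\sim\Nc_I$ be independent of it. Define $\phi(\tau,z)=\E[w_{N_\tau}(z+R\zeta)]$. This is a $C^{1,2}$ function with bounded derivatives, and $\phi(0,\cdot)\ge g$ by Jensen's inequality. For every $j$,
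\begin{align*}
\pa_\tau\phi(\tau,z)&=\E\big[(\Sc w_{N_\tau}-w_{N_\tau})(z+R\zeta)\big]\\
&\ge\tfrac12\big[\phi(\tau,z+j)+\phi(\tau,z-j)\big]-\phi(\tau,z)
=\frac12\int_{-1}^1(1-|s|)\,D_j^2\phi(\tau,z+sj)\,ds .
\end{align*}
By convexity, $D_j^2\phi(\tau,\cdot)$ is the convolution of a nonnegative measure with the density $\rho_R$ of $R\zeta$. For $|s|\le1$,
\[
\tfrac12\big[\rho_R(y+sj)+\rho_R(y-sj)\big]=\rho_R(y)\exp\Big(-\frac{s^2|j|^2}{2R^2}\Big)\cosh\Big(\frac{s\,j^\top y}{R^2}\Big)\ge\theta\rho_R(y).
\]
Hence $\pa_\tau\phi\ge\frac\theta2D_j^2\phi$. It\^o's formula, applied to $\phi(\cdot/\theta,\cdot)$ under an arbitrary control, gives
\begin{equation}\label{eq:step1}
U(\theta\tau,z)\le\E[w_{N_\tau}(z+R\zeta)].
\end{equation}

\emph{Step 2: replacing the Gaussian by additional rounds.} Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on $\{-1,1\}^K$. Averaging over $j$ in the definition of $\Sc$ shows that $\Sc w(z)\ge\E[w(z+\xi/2)]$ for $w\in\Gc$. Thus
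\[
w_{k+l}(z)\ge\E[w_k(z+S_l/2)],\qquad S_l=\xi_1+\dots+\xi_l .
\]
Consider $F(r)=\E[w_k(z+(r^i\xi^i)_{i\le K})]$. This function is convex and even in each coordinate, hence nondecreasing in each $|r^i|$. By the symmetry of $S_l$ and Jensen's inequality,
\[
\E[w_k(z+S_l/2)]=\E\big[F\big((|S_l^i|/2)_{i\le K}\big)\big]\ge F\big(\tfrac12\E|S_l^1|\,\1\big).
\]
H\"older's inequality and $\E|S_l^1|^4\le3l^2$ give $\E|S_l^1|\ge\sqrt{l/3}$. Therefore $F(r)\le w_{k+l}(z)$ whenever $l\ge12|r|_\infty^2$. Since $\E[w_k(z+R\zeta)]=\E[F(R\zeta)]$, we deduce from \eqref{eq:step1} that
\begin{equation}\label{eq:step2}
U(\theta\tau,z)\le\E[w_N(z)],\qquad N:=N_\tau+\big\lceil12R^2|\zeta|_\infty^2\big\rceil .
\end{equation}

\emph{Step 3: returning to a fixed horizon.} We have $\E|\zeta|_\infty^2\le C\log K$. Hence there is a universal $C_1$ such that $\E|N-\tau|\le D:=C_1\Lambda\sqrt n$ for all $\tau\le n$. Let $d=U(n,z)-w_n(z)$, which we may assume positive. If $n<2D$, then
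\[
d\le U(n,z)-g(z)\le c_K\sqrt n\le2C_1c_K\Lambda .
\]

Otherwise, take $\tau=n-2D$. Then $\P(N\le n)\ge\frac12$ and $\E(N-n)^+\le D$. On $\{N\le n\}$, we have $w_N(z)\le w_n(z)=U(n,z)-d$. On $\{N>n\}$, Proposition~\ref{prop:upper} and Lemma~\ref{lem:U}(i) give
\[
w_N(z)\le U(N,z)+Cc_K\le U(n,z)+Cc_K+c_K(N-n)/\sqrt n .
\]
Combining these bounds with \eqref{eq:step2} and Lemma~\ref{lem:U}(i), we obtain
\[
U(n,z)-\frac{c_K(n-\theta\tau)}{\sqrt n}\le U(\theta\tau,z)\le U(n,z)-\frac d2+Cc_K+\frac{c_KD}{\sqrt n}.
\]
Since $n-\theta\tau\le2D+(1-\theta)n\le2D+\Lambda\sqrt n/2$, it follows that $d\le Cc_K\Lambda$.
\end{proof}

The rescaled value function of \cite{BEZ} is $u^T(s,m)=T^{-1/2}v_T(\lceil sT\rceil,m^{*\sqrt T})$.

\begin{thm}\label{thm:rate}
For all $K\ge2$, $T\ge1$, $0\le t\le T$ and $m\in\Pc_2$,
\[
U^{f_m}(T-t,0)-C\sqrt K\log K\le\underline v_T(t,m)\le v_T(t,m)\le U^{f_m}(T-t,0)+C\sqrt{\log K}.
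\]
Consequently,
\[
\sup_{s\in[0,1],\,m\in\Pc_2}|u^T(s,m)-u(s,m)|\le\frac{C\sqrt K\log K}{\sqrt T}.
\]
\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:exact}, Proposition~\ref{prop:upper} and Lemma~\ref{lem:U}(iv).

For the lower bound, let $t=0$ and $w_k=\Sc^kf_m$. If $a_s=a^j$, then $Y_s$ reveals $J_s$, because $j$ and $j^c$ differ in every coordinate. An adversary who uses only such actions therefore knows $Z_s$. Let him play $a^j$ in round $s$, where $j$ attains the maximum in $\Sc w_{T-s-1}(Z_s)$. By \eqref{eq:balanced},
\[
\E[w_{T-s-1}(Z_{s+1})-b_s^\top J_s\,|\,h_s]=w_{T-s}(Z_s).
\]
By \eqref{eq:payoff}, the regret equals $w_T(0)$ against every $\beta$, and Proposition~\ref{prop:lower} applies.

Finally, \eqref{eq:scaling} gives $U^{f_m}(T-t,0)=\sqrt T\,u(t/T,m^{*1/\sqrt T})$. By Lemma~\ref{lem:U}(i), replacing $s$ by $\lceil sT\rceil/T$ changes $u$ by at most $c_K/\sqrt T$.
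\end{proof}

\begin{example}
For $m=\delta_0$, we obtain $v_T(0,\delta_0)=c_K\sqrt T+O(\sqrt K\log K)$. The full information results of \cite{Cover,ABG,BEZ4,CD} therefore give the leading constants under partial monitoring as well:
\[
c_2=\frac1{\sqrt{2\pi}},\qquad c_3=\sqrt{\frac8{9\pi}},\qquad c_4=\sqrt{\frac\pi8},\qquad c_5=\frac{45\pi^{3/2}}{256\sqrt2}.
\]
\end{example}

\begin{example}\label{ex:nonlinear}
For general beliefs, upper bounds that are linear in $m$ cannot be sharp. Let $K=3$ and $m_L=\frac13\sum_i\delta_{-Le_i}$. As $L\to\infty$,
\[
f_{m_L}(z)\longrightarrow\frac13\sum_{i<k}\max(z^i,z^k)=\frac13\big(\1^\top z+f(z)+f(-z)\big),
\]
with an error of at most $(2|z|-L)^+$. The laws in $\Mc$ are centered with bounded second moments, and $\Mc$ is invariant under $y\mapsto-y$. Hence
\[
\limsup_{L\to\infty}u(0,m_L)\le\tfrac23c_3=\tfrac89c_2 .
\]
On the other hand, $u(0,\delta_{-Le_i})\ge c_2$ for every $i$ and $L$. Any functional $m\mapsto\phi([m])$ that dominates $u(0,\cdot)$ is thus at least $c_2$ at $m_L$.
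\end{example}

\section{Viscosity solution of the PDE on the Wasserstein space}

We use the derivatives in the measure variable of \cite{CDLL,BEZ}. A \emph{test function} is a continuous function $\varphi$ on $[0,t_1]\times(\Pc_2,\Wc_2)$, for some $t_1\le1$, with the following properties. The derivatives $\pa_t\varphi$, $D_m\varphi(t,m,x)$, $D_xD_m\varphi(t,m,x)$ and $D^2_{mm}\varphi(t,m,x,y)$ exist and are jointly continuous. They grow at most quadratically in $(x,y)$, locally uniformly in $(t,m)$. We write
\[
p=\int D_m\varphi\,dm,\qquad A=\int D_xD_m\varphi\,dm,\qquad B=\iint D^2_{mm}\varphi\,dm\,dm,\qquad\Hc\varphi=A+B .
\]
The gradient and the Hessian of $z\mapsto\varphi(t,m_{\sharp z})$ at $0$ are $p$ and $\Hc\varphi$, see \cite{CG} and \cite[Lemma 2.3]{BEZc}. By the chain rule, the derivative of $h\mapsto\varphi(t,m*\Nc_{hS})$ at $0$ is $\frac12\Tr(AS)$. These derivatives are continuous, so for each $S\ge0$,
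\begin{equation}\label{eq:taylor}
\varphi\big(t+h,(m*\Nc_{hS})_{\sharp z}\big)=\varphi(t,m)+h\pa_t\varphi+\frac h2\Tr(AS)+p^\top z+\frac12z^\top\Hc\varphi\,z+o(h+|z|^2).
\end{equation}

Given $a\in\Pc(\{0,1\}^K)$ and $i\in[K]$, let $J\sim a$, $\Delta=J-J^i\1$ and $\bar\Delta=\E[\Delta\,|\,J^i]$. Define
\[
\Gamma_{a,i}=\E[\Delta\Delta^\top],\qquad\Sigma_{a,i}=\E[\bar\Delta\bar\Delta^\top],\qquad Q_{a,i}[\varphi]=\tfrac12\Tr\big(A\Gamma_{a,i}+B\Sigma_{a,i}\big).
\]
Since $\Delta$ equals $J$ or $-J^c$, we have
\begin{equation}\label{eq:matrices}
\Gamma_{a,i}\in\Kc,\qquad0\le\Sigma_{a,i}\le\Gamma_{a,i}.
\end{equation}
For $a=a^j$, we have $\bar\Delta=\Delta$, and so
\begin{equation}\label{eq:Qj}
Q_{a^j,i}[\varphi]=\tfrac12j^\top\Hc\varphi\,j\ \text{ if }j^i=0,\qquad Q_{a^j,i}[\varphi]=\tfrac12(j^c)^\top\Hc\varphi\,j^c\ \text{ if }j^i=1.
\end{equation}

In this notation, the equation derived in \cite[(3.7)]{BEZ} reads
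\begin{equation}\label{eq:pde}
\pa_tu+\sup_a\sum_ip^i\,Q_{a,i}[u]=0,\qquad u(1,m)=f([m]).
\end{equation}
It is derived for $p\in\Pc([K])$. For other values of $p$, we replace $p$ by its projection onto the simplex. This convention is immaterial for a function $w$ such that $z\mapsto w(t,m_{\sharp z})$ always satisfies \eqref{eq:G}, since a test function touching such a $w$ has $p\in\Pc([K])$.

The Hamiltonian in \eqref{eq:pde} lies between
\[
\underline H[\varphi]:=\max_j\min_iQ_{a^j,i}[\varphi]\qquad\text{and}\qquad\overline H[\varphi]:=\sup_a\max_iQ_{a,i}[\varphi].
\]
The second of these is the Hamiltonian of the relaxed equation \cite[(3.8)]{BEZ}. We treat all Hamiltonians $H$ with $\underline H\le H\le\overline H$ together.

\begin{definition}\label{def:visc}
Let $w:[0,1]\times\Pc_2\to\R$ be such that $w(t,m)/(1+\int|x|\,dm)$ is bounded. We call $w$ a \emph{viscosity subsolution for $H$} if it is upper semicontinuous on $[0,1]\times(\Pc_2,\Wc_1)$, and
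\[
\pa_t\varphi(t,m)+H[\varphi](t,m)\ge0
\]
whenever $\varphi$ is a test function and $w-\varphi$ has a $\Wc_2$-local maximum at $(t,m)$ with $t<t_1$. \emph{Supersolutions} are defined with lower semicontinuity, local minima and the reverse inequality. A \emph{viscosity solution} is both.
\end{definition}

\begin{proposition}\label{prop:existence}
The function $u$ is a viscosity subsolution for $\underline H$ and a viscosity supersolution for $\overline H$.
\end{proposition}

\begin{proof}
By \eqref{eq:urep} and Lemma~\ref{lem:U}(i),
\begin{equation}\label{eq:modulus}
|u(t,m)-u(t',m')|\le c_K|t-t'|^{1/2}+\Wc_1(m,m'),
\end{equation}
which gives the required continuity and growth.

Suppose that $u-\varphi$ has a local maximum at $(t,m)$. Then $\lambda\mapsto\varphi(t,m_{\sharp\lambda\1})-\lambda$ has a local minimum at $0$, so $\1^\top\Hc\varphi\,\1\ge0$. For $\epsilon>0$, put
\[
M=\Hc\varphi(t,m)+\epsilon I,\qquad\ell(z)=-\frac{\1^\top Mz}{\1^\top M\1},\qquad\chi(s,z)=\varphi\big(s,m_{\sharp(z+\ell(z)\1)}\big)-\ell(z).
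\]
By \eqref{eq:urep}, the function $U^{f_m}(1-s,z)-\chi(s,z)=(u-\varphi)(s,m_{\sharp(z+\ell(z)\1)})$ has a local maximum at $(t,0)$. Hence (F2) gives $\pa_t\varphi+\frac12\max_jD_j^2\chi(t,0)\ge0$.

The number $\ell(j)$ minimizes $\lambda\mapsto(j+\lambda\1)^\top M(j+\lambda\1)$. Comparing it with $\lambda=0$ and $\lambda=-1$, and using \eqref{eq:Qj}, we find
\[
D_j^2\chi(t,0)\le(j+\ell(j)\1)^\top M(j+\ell(j)\1)\le\min\big\{j^\top Mj,\,(j^c)^\top Mj^c\big\}\le2\min_iQ_{a^j,i}[\varphi]+\epsilon K .
\]
Letting $\epsilon\to0$ proves $\pa_t\varphi+\underline H[\varphi]\ge0$.

Suppose next that $u-\varphi$ has a local minimum at $(t,m)$. Fix $a$ and $i$, and write $\Sigma=\Sigma_{a,i}$ and $S=\Gamma_{a,i}-\Sigma\ge0$. Let $\zeta\sim\Nc_\Sigma$. Lemma~\ref{lem:U}(ii), \eqref{eq:matrices} and \eqref{eq:urep} give
\[
u(t,m)\ge\E\int u\big(t+h,m_{\sharp(\sqrt h\zeta+y)}\big)\,\Nc_{hS}(dy)\ge\E\Big[u\big(t+h,(m*\Nc_{hS})_{\sharp\sqrt h\zeta}\big)\Big].
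\]
The second inequality holds because $u(t+h,\cdot)$ is a supremum of linear functionals.

Subtract $u(t,m)$ from both sides. By \eqref{eq:modulus}, the event $\{|\zeta|>h^{-1/4}\}$ contributes $o(h)$. On its complement, for small $h$, the increment of $u$ is at least that of $\varphi$, to which we apply \eqref{eq:taylor}. The term linear in $\zeta$ has mean zero by symmetry. Dividing by $h$ and letting $h\to0$, we obtain
\[
0\ge\pa_t\varphi+\tfrac12\Tr(AS)+\tfrac12\Tr\big((A+B)\Sigma\big)=\pa_t\varphi+Q_{a,i}[\varphi].\qedhere
\]
\end{proof}

\subsection{Comparison by smooth super- and subsolutions}
We compare an arbitrary semisolution with smooth approximations of $u$. This general plan is used for Bellman equations on the Wasserstein space in \cite{CGKPR}, and we take the moment penalization from \cite{SY}. Call a test function \emph{regular} if $D_m\varphi$, $D_xD_m\varphi$ and $D^2_{mm}\varphi$ are bounded. A regular test function is $\Wc_1$-Lipschitz in $m$, uniformly in $t$.

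\begin{lemma}\label{lem:maxprinciple}
Let $\Phi$ be a regular test function on $[0,t_1]\times\Pc_2$.

(i) If $w$ is a viscosity subsolution for $\overline H$, $\pa_t\Phi+\overline H[\Phi]\le0$, and $w(t_1,\cdot)\le\Phi(t_1,\cdot)$, then $w\le\Phi$.

(ii) If $w$ is a viscosity supersolution for $\underline H$, $\pa_t\Phi+\underline H[\Phi]\ge0$, and $w(t_1,\cdot)\ge\Phi(t_1,\cdot)$, then $w\ge\Phi$.
\end{lemma}

\begin{proof}
Let $\Theta(t,m)=\int|x|^2\,dm+(K+1)(t_1-t)$. For all $a$ and $i$,
\[
\pa_t\Theta+Q_{a,i}[\Theta]=-(K+1)+\Tr\Gamma_{a,i}\le-1 .
\]
Fix $\epsilon>0$. In case (i), the function $w-\Phi-\epsilon\Theta$ is upper semicontinuous for $\Wc_1$, and tends to $-\infty$ as $\int|x|^2\,dm\to\infty$. The sets $\{m:\int|x|^2\,dm\le r\}$ are $\Wc_1$-compact, so this function attains its maximum over $[0,t_1]\times\Pc_2$.

Each $Q_{a,i}$ is linear, so $\pa_t(\Phi+\epsilon\Theta)+\overline H[\Phi+\epsilon\Theta]\le-\epsilon$. The subsolution property therefore forces the maximum to occur at time $t_1$, where it is nonpositive. Letting $\epsilon\to0$ proves (i). For (ii), apply the same argument to the minimum of $w-\Phi+\epsilon\Theta$.
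\end{proof}

By Example~\ref{ex:nonlinear}, supersolutions that approximate $u$ must in general be nonlinear in $m$. We construct them with the smoothed maximum
\[
\smax_\kappa(r^1,\dots,r^N)=\kappa\log\sum_k\exp(r^k/\kappa).
\]
This function is convex, has bounded derivatives of every positive order, and differs from $\max_kr^k$ by at most $\kappa\log N$.

\begin{lemma}\label{lem:super}
For every $\epsilon>0$, there is a regular test function $\Phi$ on $[0,1]\times\Pc_2$ such that
\[
u\le\Phi\le u+\epsilon,\qquad\pa_t\Phi+\overline H[\Phi]\le0 .
\]
\end{lemma}

\begin{proof}
Extend $u$ to $t\in[-1,1]$ by \eqref{eq:urep}, and let $\delta,\eta\in(0,1)$. The set $\Mc$ is totally bounded for $\Wc_1$. Take a finite net $\mu_1,\dots,\mu_N$ in $\Mc$, and set
\[
g_k(t,x)=\int\smax_\kappa(x+\sqrt{1-t}\,y)\,\mu_k(dy),\qquad\tilde u(t,m)=\smax_\kappa\big(g_1(t,[m]),\dots,g_N(t,[m])\big).
\]
Choosing first the net fine enough and then $\kappa$ small enough, we ensure that $|\tilde u-u|\le\eta$ on $[-1,1]\times\Pc_2$. The derivatives $D_m\tilde u$, $D_xD_m\tilde u$ and $D^2_{mm}\tilde u$ are bounded and continuous. By the convexity of $\smax_\kappa$,
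\begin{equation}\label{eq:Bpos}
\iint D^2_{mm}\tilde u\,dm\,dm=\sum_{k,l}(\pa^2_{kl}\smax_\kappa)\;D_xg_k(t,[m])\,D_xg_l(t,[m])^\top\ge0 .
\end{equation}

Let $\rho$ be a smooth probability density supported in $(0,\delta)\times\{|z|<\delta\}$, chosen independently of $\eta$. Define
\[
\Psi(t,m)=\iint\tilde u(t-s,m_{\sharp z})\,\rho(s,z)\,ds\,dz .
\]
This is a regular test function, and $|\Psi-u|\le\omega:=\eta+c_K\sqrt\delta+\delta$ by \eqref{eq:modulus}. Its matrix $B$ is an average of the matrices \eqref{eq:Bpos}, so $B\ge0$. It follows from \eqref{eq:matrices} that
\begin{equation}\label{eq:reduce}
Q_{a,i}[\Psi]\le\tfrac12\Tr\big((A+B)\Gamma_{a,i}\big)\le\tfrac12\max_jj^\top\Hc\Psi\,j .
\end{equation}

Moving the derivatives onto $\rho$, we have
\[
\pa_t\Psi+\tfrac12j^\top\Hc\Psi\,j=\iint\tilde u(t-s,m_{\sharp z})\big(\pa_s\rho+\tfrac12D_j^2\rho\big)\,ds\,dz .
\]
If $\tilde u(t-s,m_{\sharp z})$ is replaced by $u(t-s,m_{\sharp z})=U^{f_m}(1-t+s,z)$, the integral is nonpositive by Lemma~\ref{lem:U}(iii). The replacement changes it by at most $\eta C_\rho$, where $C_\rho=\max_j\|\pa_s\rho+\frac12D_j^2\rho\|_{L^1}$. Together with \eqref{eq:reduce}, this gives $\pa_t\Psi+\overline H[\Psi]\le\eta C_\rho$.

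Hence $\Phi=\Psi+\omega+\eta C_\rho(1-t)$ is a classical supersolution with $u\le\Phi\le u+2\omega+\eta C_\rho$. It remains to choose first $\delta$ and then $\eta$ small.
\end{proof}

\begin{thm}\label{thm:pde}
Let $w_1$ be a viscosity subsolution for $\overline H$ and $w_2$ a viscosity supersolution for $\underline H$. If $w_1(1,m)\le f([m])\le w_2(1,m)$ for all $m$, then
\[
w_1\le u\le w_2 .
\]
For every $H$ with $\underline H\le H\le\overline H$, the function $u=\lim_Tu^T$ is the unique viscosity solution for $H$ with terminal value $f([m])$. In particular, it is the unique viscosity solution of \eqref{eq:pde}.
\end{thm}

\begin{proof}
The inequality $w_1\le u$ follows from Lemmas~\ref{lem:super} and \ref{lem:maxprinciple}(i).

For the other inequality, let $\Dc$ be the set of time-independent regular test functions $\Psi$ with $\Psi(m_{\sharp\lambda\1})=\Psi(m)+\lambda$. Let $\overline\Dc$ be its closure under uniform convergence, and put $P_h^j\Psi(m)=\E[\Psi(m_{\sharp W_hj})]$. The set $\Dc$ is stable under $P_h^j$, under $\smax_\kappa$ of finitely many elements, and under the addition of constants. Hence $\overline\Dc$ is stable under $\max_jP_h^j$. It also contains $\Psi_0(m):=f([m])$, which is the uniform limit of $\smax_\kappa([m])$ as $\kappa\to0$.

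We claim that, for $\Psi\in\overline\Dc$ and $0<h\le t_1\le1$,
\begin{equation}\label{eq:claim}
w_2(t_1,\cdot)\ge\Psi\quad\Longrightarrow\quad w_2(t_1-h,\cdot)\ge\max_jP_h^j\Psi .
\end{equation}
By uniform approximation from below, we may assume $\Psi\in\Dc$. Fix $j$. Then $\Phi(t,m)=P^j_{t_1-t}\Psi(m)$ is a regular test function with
\[
\pa_t\Phi+\tfrac12j^\top\Hc\Phi\,j=0,\qquad\Hc\Phi\,\1=0 .
\]
By \eqref{eq:Qj}, $Q_{a^j,i}[\Phi]=\frac12j^\top\Hc\Phi\,j$ for every $i$. Therefore $\pa_t\Phi+\underline H[\Phi]\ge0$, and Lemma~\ref{lem:maxprinciple}(ii) proves \eqref{eq:claim}.

Let $t<1$, and apply \eqref{eq:claim} $N$ times with $h=(1-t)/N$, starting from $\Psi_0$ at time $1$. Since $\Psi_0(m_{\sharp z})=f_m(z)$, we get
\[
w_2(t,m)\ge\big(\max_jP_h^j\big)^Nf_m(0).
\]
By (F3), the right-hand side tends to $u(t,m)$.

Finally, let $\underline H\le H\le\overline H$. Proposition~\ref{prop:existence} shows that $u$ is a viscosity solution for $H$. Any solution for $H$ is a subsolution for $\overline H$ and a supersolution for $\underline H$, so uniqueness follows from the first part.
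\end{proof}

\begin{rmk}
Inequality \eqref{eq:reduce} explains why these different equations share a solution. The matrix $\Gamma_{a,i}-\Sigma_{a,i}$ is the covariance of the hidden part of the increment. Because the value is convex in the belief, the adversary does not profit from this part, and the actions $a^j$ remove it whichever action the forecaster follows.
\end{rmk}

\section{Regret bounds against an adversary who observes the gains}

In this section, the game starts at time $0$ from $\delta_0$, and the forecaster has the same strategies as before. An \emph{informed} adversary chooses $a_s$ as a measurable function of $(I_r,J_r)_{r<s}$ and of a private random seed. Let $\mathcal F_s$ be the $\sigma$-field generated by these variables, and let $\tilde v_T$ be the minimax regret against informed adversaries. The vectors $Z_s$ and $J_s$ need no longer be independent given $h_s$, so the proof of Theorem~\ref{thm:exact} does not apply.

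One version of the multiplicative weights algorithm works against both kinds of adversary. Let $q_s\in[0,1]^K$ be the mean of $a_s(\cdot\,|\,Y_s)$. For $\eta>0$, define
\begin{equation}\label{eq:mw}
\omega_0^i=1,\qquad\omega_{s+1}^i=\omega_s^i\big(1+(e^\eta-1)q_s^i\big),\qquad\Omega_s=\sum_i\omega_s^i,\qquad b_s=\frac{\omega_s}{\Omega_s}.
\end{equation}
The analysis adapts the usual potential argument, see \cite[Chapter 2]{CBL}.

\begin{proposition}\label{prop:mw}
With $\eta=\sqrt{8\log K/T}$, the strategy \eqref{eq:mw} has regret at most $\sqrt{\frac12T\log K}$ in the game of Section 2. With $\eta=4\sqrt{\log K/T}$, it has regret at most $\sqrt{T\log K}$ against every informed adversary.
\end{proposition}

\begin{proof}
In both games, $\E[q_s\,|\,\mathcal F_s]=\hat a_s$. Jensen's inequality and Hoeffding's lemma give
\[
\E\big[\log(\Omega_{s+1}/\Omega_s)\,\big|\,\mathcal F_s\big]\le\log\big(1+(e^\eta-1)b_s^\top\hat a_s\big)\le\eta\,b_s^\top\hat a_s+\eta^2/8 .
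\]
Therefore
\begin{equation}\label{eq:potential}
\E\log\Omega_T\le\log K+\eta\,\E\sum_{s<T}J_s^{I_s}+\eta^2T/8 .
\end{equation}

In the game of Section 2, Lemma~\ref{lem:posterior} shows that $\omega_T^i=\E[\exp(\eta Z_T^i)\,|\,h_T]$. Hence $\eta\,\E f(Z_T)\le\E\log\Omega_T$ by Jensen's inequality. By \eqref{eq:potential}, the regret is at most $\log K/\eta+\eta T/8$.

Against an informed adversary, we still have $\E[\exp(\eta J_s^i)\,|\,\mathcal F_s,Y_s]=1+(e^\eta-1)q_s^i$. Thus $M_s^i=\exp(\eta Z_s^i)/\omega_s^i$ is a martingale with mean one. Since
\[
\eta f(Z_T)\le\log\Omega_T+\log\sum_iM_T^i,
\]
we get $\eta\,\E f(Z_T)\le\E\log\Omega_T+\log K$. The regret is then at most $2\log K/\eta+\eta T/8$. Substituting the two values of $\eta$ finishes the proof.
\end{proof}

The additional $\log K$ cannot be avoided. In the first half of the game, the informed adversary lets one action acquire a hidden lead by chance. In the second half, he favors the same action by an amount too small to be detected.

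\begin{thm}\label{thm:informed}
For all $K\ge2$ and $T\ge1$, we have $\tilde v_T\le\sqrt{T\log K}$. If $K\to\infty$ and $T/\log K\to\infty$, then $\tilde v_T/\sqrt{T\log K}\to1$. In particular,
\[
\lim_{K\to\infty}\liminf_{T\to\infty}\frac{\tilde v_T}{v_T(0,\delta_0)}=\lim_{K\to\infty}\limsup_{T\to\infty}\frac{\tilde v_T}{v_T(0,\delta_0)}=\sqrt2 .
\]
\end{thm}

\begin{proof}
The upper bound is Proposition~\ref{prop:mw}. The last assertion follows from the second one, Theorem~\ref{thm:rate} and Lemma~\ref{lem:U}(iv). It remains to prove the asymptotic lower bound.

Fix $r\in(0,1)$ and a strategy $\beta$. All estimates below are uniform in $\beta$. Put $n=\lfloor T/2\rfloor$ and $\epsilon=r\sqrt{2\log K/n}$, so that $\epsilon\to0$. With $\xi_s^i=2J_s^i-1$, define
\[
L_i=\prod_{s<n}(1+\epsilon\xi_s^i),\qquad L_i'=\prod_{n\le s<2n}(1+\epsilon\xi_s^i),\qquad\bar L=\frac1K\sum_iL_i .
\]
In the rounds $s<n$, the adversary plays the uniform distribution on $\{0,1\}^K$. He then privately draws $\iota\in[K]$ with probabilities proportional to $L_i$. In each round $n\le s<2n$, he privately draws a vector $j_s$ with independent coordinates, of mean $(1+\epsilon)/2$ at $\iota$ and $1/2$ elsewhere, and plays $\delta_{j_s}$. If $T$ is odd, he plays $\delta_0$ in the last round.

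Let $\P$ be the joint law of $(I_s,J_s)_{s<2n}$ and $\iota$. Let $\P_0$ be the law of $(I_s,J_s)_{s<2n}$ when the adversary uses $\epsilon=0$. Then
\[
\P(\,\cdot\,,\iota=i)=\frac{L_iL_i'}{K\bar L}\,\P_0 .
\]
We also introduce the probability measures $\Q_i=L_iL_i'\,\P_0$ and $\Q_i'=L_i'\,\P_0$, and define $\Q$ by $\Q(\,\cdot\,,\iota=i)=\Q_i/K$.

\emph{Step 1: $\P$ is close to $\Q$.} Under $L_i\P_0$, the variable $\log L_i$ has mean $(r^2+o(1))\log K$ and variance $O(\log K)$. Since $r^2<r$, Chebyshev's inequality gives
\[
\kappa:=\E_0[L_i;\,L_i>K^r]=\E_0[L_i';\,L_i'>K^r]\longrightarrow0 .
\]
Under $\P_0$, the $L_i$ are independent with mean one, and $\E_0[L_i^2;\,L_i\le K^r]\le K^r$. Truncating at $K^r$, we find $\E_0|\bar L-1|\le2\kappa+K^{(r-1)/2}$. We have $d\Q/d\P=\bar L$, and the first $n$ rounds have the same law under $\P$ and $\P_0$. Hence $\|\P-\Q\|_{TV}\to0$.

\emph{Step 2: the first half.} Let $S_i=\sum_{s<n}\xi_s^i$. Under $\Q$, the variable $S_\iota/(n\epsilon)$ has mean one and variance at most $1/(n\epsilon^2)\to0$. By Step 1, it also tends to one in $\P$-probability. Since $L_i$ is an increasing function of $S_i$, Chebyshev's sum inequality bounds the negative part:
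\[
\E[S_\iota^-]=\E_0\Big[\frac{\sum_iL_iS_i^-}{\sum_iL_i}\Big]\le\E_0\Big[\frac1K\sum_iS_i^-\Big]\le\sqrt n=o(n\epsilon).
\]
The forecaster's expected gain in each of these rounds is $\frac12$. Therefore
\begin{equation}\label{eq:half1}
\E\sum_{s<n}\big(J_s^\iota-J_s^{I_s}\big)=\tfrac12\E[S_\iota]\ge(1-o(1))\frac{n\epsilon}2 .
\end{equation}

\emph{Step 3: the second half.} Let $n_i$ be the number of rounds $s<n$ with $I_s=i$. We argue as in the bandit lower bound of \cite{ACFS}. By the chain rule, the relative entropy of the law of $h_n$ under $\Q_i'$ with respect to its law under $\Q_i$ is
\[
-\tfrac12\log(1-\epsilon^2)\,\E_0[n_i]\le\epsilon^2\,\E_0[n_i]
\]
for small $\epsilon$. Given $h_n$, the second half of the play has the same law under these two measures. For $n\le s<2n$, Pinsker's inequality thus yields
\[
\Q_i(I_s=i)\le\Q_i'(I_s=i)+\epsilon\sqrt{\E_0[n_i]}\le K^r\,\P_0(I_s=i)+\kappa+\epsilon\sqrt{\E_0[n_i]} .
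\]
Averaging over $i$ and using $\sum_in_i=n$, we obtain
\[
\Q(I_s=\iota)\le K^{r-1}+\kappa+\epsilon\sqrt{n/K}\longrightarrow0 .
\]
By Step 1, $\P(I_s=\iota)\to0$ as well, uniformly in $s$. Hence
\begin{equation}\label{eq:half2}
\E\sum_{n\le s<2n}\big(J_s^\iota-J_s^{I_s}\big)=\frac\epsilon2\sum_{n\le s<2n}\P(I_s\ne\iota)=(1-o(1))\frac{n\epsilon}2 .
\end{equation}

The regret is at least the sum of \eqref{eq:half1} and \eqref{eq:half2}, and so at least $(1-o(1))n\epsilon=(r-o(1))\sqrt{T\log K}$. Letting $r\uparrow1$ completes the proof.
\end{proof}

\end{document}
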